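\documentclass[11pt,a4paper]{amsart}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Env}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Dn}{\mathsf{D}}
\newcommand{\Up}{\mathsf{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sd}{S_{\downarrow}}
\newcommand{\Su}{S_{\uparrow}}

\begin{document}
\title[Impulse control and optimal stopping]{Impulse control of linear diffusions and its local connection to optimal stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

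\begin{abstract}
We study discounted impulse control of a linear diffusion in both directions. The reward of a jump is assumed supermodular, apart from a fixed cost that may depend on the direction. Without any concavity or single-peakedness in the state, we obtain the value from one-directional recursions followed by a single optimal stopping problem. We then show that the connection between control and stopping survives fixed costs in a local form. Under mild regularity, if the fixed cost does not depend on the direction, or if the data are of the classical single-peaked type, then on a central part of every optimal control band the derivative of the value is the value of a Dynkin game with explicit obstacles. In a model with bounded coefficients, superlinear running cost and equal positive fixed costs, the optimally controlled process ends in such a band, and the connection fails at the return points from which no band is optimal.
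\end{abstract}

\maketitle

\section{Introduction}
Our subject is the impulse control problem
\begin{align}\label{eq problem}
W(x)=\sup\E_x\Big\{\sum_{i\geq1}e^{-r\tau_i}c(x_i,y_i)\Big\}
\end{align}
and its relation to a Dynkin game
\begin{align}\label{eq game}
\hat V(x)=\sup_\tau\inf_\rho\E_x\Big\{e^{-\Lambda_\tau}g(\hat X_\tau)\one_{\{\tau\leq\rho\}}+e^{-\Lambda_\rho}k(\hat X_\rho)\one_{\{\rho<\tau\}}\Big\}.
\end{align}
In \eqref{eq problem} the controller observes a linear diffusion $dX_t=\mu(X_t)dt+\sigma(X_t)dB_t$. At time $\tau_i$ she moves it, up or down, from its current state $x_i$ to a state $y_i$ and receives $c(x_i,y_i)$. We assume that $c$ is supermodular up to a constant surcharge for one of the two directions. This covers fixed costs, state-dependent proportional costs, convex adjustment costs and integrable running rewards of any shape. In \eqref{eq game}, $\hat X$ and $\Lambda$ are the associated diffusion and discounting familiar from singular control. The obstacles $g$ and $k$ will be constructed from $c$.

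\subsection{Core of the study}

In singular control the derivative of the value is often the value of a stopping problem. Matom\"aki \cite{Mat13} observed that for general data this is a local fact. It holds next to a boundary, on an interval found by maximising a ratio, and it may fail elsewhere. He also pointed out that his ratios do not suffice when both directions of control are available. His observation suggests looking for the connection in problems where only a local version could be expected. We do this for problems with fixed costs.

The starting point is a mean value identity. For the solutions of the pricing equation, a jump from $b$ to $y$ imposes the same boundary condition as reflection, at a suitable unit price, at one particular point between $y$ and $b$. We call this point the centre of the jump. Plotting the prices of the locally optimal jumps against their centres gives the obstacles $g$ and $k$. Theorem \ref{thm connection} shows that $W'=\hat V$ between the two centres of every optimal control band, and that stopping at the centres is a saddle point. Besides mild regularity, it requires either that there is no directional surcharge, or that the costs are fixed plus proportional and the data are single-peaked.

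Without shape conditions a control band need not be optimal, so we also solve the problem on the whole state space. When there is no surcharge, Theorem \ref{thm main} gives $W$ in three steps: take the best band payoff at each point, run one recursion from left to right and one from right to left, and form one concave majorant. With a surcharge the two recursions are nested. No growth condition and no continuity of $c$ are needed.

The two results meet in a model on $\R$ with bounded coefficients, a superlinear running cost of arbitrary shape, a convex adjustment cost and positive fixed costs. If the two fixed costs are equal, the recursions terminate after finitely many iterations on each compact set, and the optimally controlled process jumps in one direction only until it is caught in a band (Theorem \ref{thm policy}). For continuously differentiable coefficients, the connection then holds at a return point exactly when a band is optimal from it (Theorem \ref{thm converse}). If the fixed costs differ, it can happen that no band is optimal from any state (Example \ref{ex ladder}).

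\subsection{Mathematical introduction}

We combine the description of excessive functions by concavity \cite{DayKar03} with an exchange argument: two jumps swap their destinations. Such arguments are standard in monotone comparative statics \cite{Top78} and in optimal transport on the line \cite{McC99}. Here they show that an optimal upward jump does not pass a state from which it is optimal to jump down. This is what allows the problem to be solved in spatial order.

\subsubsection*{Impulse control problem}
The general theory describes $W$ by a quasi-variational inequality, or as the limit of an infinite sequence of stopping problems \cite{BenLio84}. Christensen \cite{Chr14} describes it as a least superharmonic function, and we reprove the version of this description that we need. Egami \cite{Ega08} applied concave majorants to linear diffusions and obtained a direct method for threshold policies. His paper is the closest to Theorem \ref{thm main}.

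Explicit solutions have relied on shape conditions. For control in one direction see \cite{Alv04,LiuZer24}. For Brownian motion controlled in both directions under convex holding costs, the optimality of a band was proved in \cite{ConRic78,HST83,DaiYao13}. Without such conditions single thresholds can fail even in one-sided singular control \cite{Jon23,Saa26}.

\subsubsection*{Connection to stopping}
The derivative connection for singular control goes back to \cite{BatChe67,KarShr84}. Its two-sided form involves a Dynkin game \cite{KarWan01,Boe05}, and has been extended to L\'evy processes in \cite{MorOli24}. Its breakdown without convexity is studied in \cite{Mat13,DFM15}. Impulse control has been compared with singular control in \cite{AlvVir06,HSZ26}, and the latter paper expresses an optimal long-run average impulse value as the value of certain reflection policies. We are not aware of an earlier identity between the derivative of a discounted impulse control value and the value of a stopping game.

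Section \ref{sec prob} fixes the setting. Section \ref{sec main} contains the formula for the value and the description of the optimal policy, and Section \ref{sec examples} illustrates them. The connection to stopping is the subject of Section \ref{sec connection}.

\section{Impulse control problem and definitions}\label{sec prob}

The state space is an interval $I=(\alpha,\beta)$. The coefficients $\mu$ and $\sigma>0$ are locally Lipschitz on $I$, the diffusion is killed if it reaches a boundary, and $r>0$. A policy consists of stopping times $\tau_1\leq\tau_2\leq\dots\leq\infty$ and of $I$-valued, $\mathcal F_{\tau_i}$-measurable destinations $y_i$. Between interventions the state follows the diffusion, and $x_i$ is the state just before the $i$th intervention. Several interventions may occur at the same instant. Nothing is paid after killing or at time $\infty$. The supremum in \eqref{eq problem} is taken over the \emph{admissible} policies, those with $\E_x\sum_ie^{-r\tau_i}c(x_i,y_i)^-<\infty$.

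The following assumption is in force throughout.

\begin{assumption}\label{ass c}
We have $c(x,y)=c_0(x,y)-\Delta\one_{\{y<x\}}$, where $\Delta\geq0$ is a constant, $c_0:I^2\to\R$ is Borel, $c_0(x,x)\leq0$, and
\[
\eta([x,x']\times[y,y']):=c_0(x,y)+c_0(x',y')-c_0(x,y')-c_0(x',y)\geq0
\]
whenever $x\leq x'$ and $y\leq y'$.
\end{assumption}

A surcharge on upward jumps is handled by reflecting the state space. The rectangle function $\eta$ is additive, and hence increasing under inclusion. We call $c$ \emph{strict} if $c_0(x,x)<0$ for all $x$ and $\eta(J\times J)>0$ for every nondegenerate compact interval $J$.

One may take $c_0(x,y)=f_1(x)+f_2(y)-\ell(y-x)$, with $\ell$ convex and any Borel functions such that $f_1+f_2\leq\ell(0)$. Another instance is the \emph{proportional model}
\begin{align}\label{eq proportional}
c(x,y)=\begin{cases}G(x)-G(y)-K,&y<x,\\ H(x)-H(y)-L,&y\geq x,\end{cases}
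\end{align}
where $K\geq L\geq0$ and $\Theta=H-G$ is nondecreasing. Here $\Delta=K-L$ and $c_0(x,y)=G(x)-G(y)-L-(\Theta(y)-\Theta(x))^+$.

Let $\A=\frac12\sigma^2\frac{d^2}{dx^2}+\mu\frac d{dx}$. Solutions of $(\A-r)h=0$ are called \emph{harmonic}, and $\psi$ and $\varphi$ denote the increasing and decreasing fundamental solutions \cite[II.10]{BorSal02}. For $s<y<t$ put
\[
P_{s,t}(y)=\frac{\varphi(y)\psi(t)-\psi(y)\varphi(t)}{\varphi(s)\psi(t)-\psi(s)\varphi(t)},\qquad
Q_{s,t}(y)=\frac{\psi(y)\varphi(s)-\varphi(y)\psi(s)}{\varphi(s)\psi(t)-\psi(s)\varphi(t)},
\]
so that $P+Q<1$. The discounted value of receiving $F$ on leaving $(s,t)$ is
\[
[F]_{s,t}(y)=P_{s,t}(y)F(s)+Q_{s,t}(y)F(t).
\]
We set $[F]_{s,t}(y)=F(y)$ if $y\in\{s,t\}$. We also allow $s=\alpha$, in which case the first term is dropped and $Q_{\alpha,t}(y)=\psi(y)/\psi(t)$. The case $t=\beta$ is symmetric.

We use the following classical fact (see \cite{DayKar03}). A finite function $F\geq0$ is $r$-excessive if and only if $F/\varphi$ is a concave function of $\psi/\varphi\in(0,\infty)$, or equivalently $F/\psi$ is a concave function of $\varphi/\psi$. In that case $F\geq[F]_{s,t}$. We simply say \emph{excessive}. For $F:I\to[0,\infty]$ let $\Env F$ be the least excessive majorant of $F$, with $\Env F\equiv\infty$ if there is none. Computing $\Env F$ amounts to solving one optimal stopping problem by a concave majorant.

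A function $F$ \emph{respects} the jump $x\to y$ if $F(x)\geq F(y)+c(x,y)$. The jump is \emph{tight} for $F$ if equality holds. Every function respects $x\to x$. Let $\HH$ be the set of excessive functions that respect all jumps.

A \emph{band} is a quadruple $a<z\leq y<b$ in $I$. Started in $[a,b]$, the corresponding policy jumps from $a$ to $z$ and from $b$ to $y$ whenever these states are reached. It is admissible. Its payoff on $[a,b]$ is the unique harmonic function $h_{azyb}$ for which both jumps are tight, and is found from two linear equations. Put
\begin{align}\label{eq T}
T(x)=\max\big\{0,\ \sup\{h_{azyb}(x): a<z\leq y<b,\ a\leq x\leq b\}\big\}.
\end{align}
The band is \emph{optimal from} $x\in(a,b)$ if $W(x)=h_{azyb}(x)$.

\section{Impulse control on the whole state space}\label{sec main}

\subsection{Main results}

We begin with the exchange argument.

\begin{lemma}\label{lemma cross}
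Let $c$ be strict. Suppose that an upward jump $a\to z$ and a downward jump $b\to y$ are tight for a real function $F$, that $a<b$, and that $F$ respects $a\to y$ and $b\to z$. Then either $z\leq y$, or
\[
\Delta>0\quad\text{and}\quad y<a<z<b.
\]
In particular $z<b$ in both cases.
\end{lemma}

\begin{proof}
Suppose that $y<z$. The four relations for $F$ give $c(a,z)+c(b,y)\geq c(a,y)+c(b,z)$, that is,
\[
\Delta\big(\one_{\{y<a\}}+\one_{\{z<b\}}-1\big)\geq\eta([a,b]\times[y,z]).
\]
The rectangle contains the nondegenerate square $[a\vee y,b\wedge z]^2$, so the right side is positive. Hence $\Delta>0$ and both indicators equal one.
\end{proof}

We now define the recursions. For $F:I\to[0,\infty]$, let $\Dn F$ be the least solution $D:I\to[0,\infty]$ of
\begin{multline}\label{eq D}
D(b)=\max\Big\{F(b),\ \sup_{s\leq y\leq t<b}\big(c(b,y)+[D]_{s,t}(y)\big),\\
\sup_{s<y<b}\frac{c(b,y)+P_{s,b}(y)D(s)}{1-Q_{s,b}(y)}\Big\}.
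\end{multline}
The right side uses $D$ only at points strictly below $b$. On a finite grid, \eqref{eq D} is therefore solved in one pass from left to right. In general $\Dn F$ is the increasing limit of the iterates $\Dn_nF$ of the right side, starting from $\Dn_0F=F$. For $s=\alpha$ the last expression equals
\[
\frac{c(b,y)}{\psi(b)-\psi(y)}\,\psi(b),
\]
which contains the impulse counterpart of the ratio used in \cite{Mat13}. Symmetrically, $\Up F=\lim_n\Up_nF$ is the least solution of
\begin{multline}\label{eq U}
U(a)=\max\Big\{F(a),\ \sup_{a<s\leq z\leq t}\big(c(a,z)+[U]_{s,t}(z)\big),\\
\sup_{a<z<t}\frac{c(a,z)+Q_{a,t}(z)U(t)}{1-P_{a,t}(z)}\Big\}.
\end{multline}
Clearing denominators shows that $\Dn F$ and $\Up F$ are the least majorants of $F$ satisfying, respectively,
\begin{align}
D(b)&\geq c(b,y)+[D]_{s,t}(y)&&(s\leq y\leq t\leq b,\ y<b),\label{eq Dineq}\\
U(a)&\geq c(a,z)+[U]_{s,t}(z)&&(a\leq s\leq z\leq t,\ a<z).\label{eq Uineq}
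\end{align}

For $\Delta>0$ we also need a nested recursion. Let $D^*:I\to[0,\infty]$ be the least function such that
\begin{align}\label{eq Dstar}
D^*(b)\geq\sup_{y<b}\Big(c(b,y)+\Env\Up\big(D^*\one_{(\alpha,b]}\big)(y)\Big),\qquad b\in I.
\end{align}
It exists because the right side is monotone in $D^*$. This system also runs from left to right. Once $D^*$ is known below $b$, the only unknown in \eqref{eq Dstar} is the number $D^*(b)$.

\begin{theorem}\label{thm main}
Either $W\equiv\infty$, or $W$ is the least element of $\HH$. In both cases the following hold on all of $I$.
\begin{enumerate}[(A)]
\item If $\Delta=0$, then $W=\Env\big(\Dn T\vee\Up T\big)$.
\item For every $\Delta\geq0$ we have $W=\Env\Up D^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: upper bounds.} Let $F\in\HH$. Apply optional sampling between interventions and the jump inequality at each of them. This gives
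\[
F(x)\geq\E_x\Big\{\sum_{i\leq n}e^{-r\tau_i}c(x_i,y_i)+e^{-r\tau_n}F(y_n)\Big\}
\]
for every admissible policy. Dropping the last term and letting $n\to\infty$ yields $W\leq F$.

\emph{Step 2: finite problems.} Fix a nonempty finite set $E\subset I$ and $\varepsilon>0$. The reward $c^\varepsilon(x,y)=c(x,y)-\varepsilon-\varepsilon|x-y|$ is strict and has the same $\Delta$. In this step, tightness and respect refer to $c^\varepsilon$.

By supermodularity, removing an inversion from a permutation $\varsigma$ of a finite set does not decrease $\sum_xc_0(x,\varsigma(x))$. The sum is therefore at most $\sum_xc_0(x,x)\leq0$, and every cycle of jumps has negative $c^\varepsilon$-reward. Let $\Gamma(x)\geq0$ be the largest total reward of a possibly empty sequence of jumps in $E$ starting from $x$. It is finite and respects the jumps within $E$. Interpolate $\Gamma+M$ harmonically between the points of $E$, using multiples of $\psi$ and $\varphi$ on the two outer intervals. Since $P+Q<1$, the result is excessive when the constant $M$ is large.

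Taking an infimum, we obtain a least excessive function $F=F_{E,\varepsilon}$ that respects the jumps within $E$. Let $S\subset E$ be the set of origins of tight jumps within $E$. Choose a tight destination $\theta(x)\neq x$ for each $x\in S$, and split $S=\Sd\cup\Su$ according to the direction of this jump. For $y\in I$ let $y^-\leq y\leq y^+$ be the nearest points of $S\cup\{\alpha,\beta\}$ on either side, so that $y^\pm=y$ for $y\in S$.

Consider the function equal to $(\max_{y\in E}\{F(y)+c^\varepsilon(x,y)\})^+$ for $x\in E$ and to zero elsewhere. Its least excessive majorant is at most $F$, so it respects the jumps within $E$ and must equal $F$. A least concave majorant is affine between contact points. Hence
\begin{align}\label{eq interp}
F(y)=[F]_{y^-,y^+}(y),\qquad y\in I.
\end{align}
Define a nonnegative matrix $N$ on $S$ by $Nf(x)=[f]_{y^-,y^+}(y)$ with $y=\theta(x)$. Then
\begin{align}\label{eq linear}
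F(x)=c^\varepsilon(x,\theta(x))+NF(x),\qquad x\in S.
\end{align}
The row of $x$ has sum less than one unless $\theta(x)\in S$, in which case it is the unit mass at $\theta(x)$. Tight jumps cannot form a cycle, so $N^n\to0$. Thus the policy that always jumps from $x\in S$ to $\theta(x)$ is admissible and has $c^\varepsilon$-payoff $F$. In particular $F_{E,\varepsilon}\leq W$.

\emph{Step 3: passing to the limit.} The functions $F_{E,\varepsilon}$ increase as $E$ grows and $\varepsilon$ decreases. By concavity their supremum is either identically infinite or excessive, and in the latter case it belongs to $\HH$. Steps 1 and 2 now give
\begin{align}\label{eq sup}
W=\sup_{E,\varepsilon}F_{E,\varepsilon},
\end{align}
together with the first assertion of the theorem.

The function $W$ dominates $T$ and satisfies \eqref{eq Dineq} and \eqref{eq Uineq}. It follows that $\Env\Up(W\one_{(\alpha,b]})\leq W$, so $W$ also satisfies \eqref{eq Dstar}. Hence the right sides in (A) and (B) are at most $W$. By \eqref{eq interp} and \eqref{eq sup}, it remains to show that they dominate each $F=F_{E,\varepsilon}$ on the corresponding set $S$.

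We use the following comparison. Let $S'\subset S$ and $f:S\to[0,\infty]$. Suppose that $f(x)\geq c(x,\theta(x))+Nf(x)$ on $S'$, and that $f\geq F$ at every point of $S\setminus S'$ charged by a row indexed by $S'$. By \eqref{eq linear}, the vector $d=(F-f)^+\one_{S'}$ satisfies $d\leq Nd$. Hence $d=0$, that is, $f\geq F$ on $S'$.

\smallskip
\noindent\textbf{(A)} Take $S'=\Sd$ and $f=\Dn T$. Let $b\in\Sd$ and $y=\theta(b)$. Then $y^+\leq b$, so the required inequality at $b$ is an instance of \eqref{eq Dineq}. By Lemma \ref{lemma cross} there is no point of $\Su$ in $[y,b)$, and therefore $y^+\in\Sd$. If $y^-\in\Su$, the same lemma gives
\[
y^-<\theta(y^-)\leq\theta(y^+)<y^+ .
\]
These four points form a band, and $F$ is its $c^\varepsilon$-payoff on $[y^-,y^+]$. Thus $F(y^-)\leq T(y^-)\leq f(y^-)$. The comparison gives $\Dn T\geq F$ on $\Sd$. By symmetry $\Up T\geq F$ on $\Su$.

\smallskip
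\noindent\textbf{(B)} We show by induction from left to right that $D^*\geq F$ on $\Sd$. Let $b\in\Sd$, and assume the claim below $b$. Put $U_b=\Up(D^*\one_{(\alpha,b]})$. Take $S'=\{b\}\cup(\Su\cap(\alpha,b))$, with $f=D^*$ on $\Sd$ and $f=U_b$ on $\Su$.

By Lemma \ref{lemma cross}, $\theta(a)<b$ for every $a\in\Su$ below $b$. So the rows indexed by $S'$ charge only points of $(\alpha,b]$, where $U_b\geq f$. The required inequality follows from \eqref{eq Uineq} at the points of $\Su\cap S'$, and from \eqref{eq Dstar} at $b$. The charged points outside $S'$ are covered by the induction hypothesis. Hence $D^*(b)\geq F(b)$.

A last application of the comparison, with $S'=\Su$ and $f=\Up D^*$, gives $\Up D^*\geq F$ on all of $S$.
\end{proof}

\subsection{Involving a running cost}

Theorem \ref{thm main} does not assert that the value is attained. We now turn to a model in which it is. The running reward may have any number of local maxima.

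\begin{assumption}\label{ass running}
The state space is $\R$, and $\mu$ and $\sigma$ are bounded. The running reward $\pi$ is continuous, $\pi(x)/|x|\to-\infty$ as $|x|\to\infty$, and the resolvent $\Pi(x)=\E_x\int_0^\infty e^{-rt}\pi(X_t)dt$ of the uncontrolled diffusion is finite. A jump costs
\[
\kappa(x,y)=\ell(y-x)+K\one_{\{y<x\}}+L\one_{\{y\geq x\}},
\]
where $K\geq L>0$ and $\ell:\R\to[0,\infty)$ is convex and vanishes exactly at $0$. Finally, $c(x,y)=\Pi(y)-\Pi(x)-\kappa(x,y)$.
\end{assumption}

This reward is strict, with $\Delta=K-L$. From now on a jump is called \emph{optimal} if it is tight for $W$. We write $\Sd$ and $\Su$ for the sets of origins of optimal downward and upward jumps, and $S=\Sd\cup\Su$. The smallest optimal destination from $x\in S$ is $\theta(x)$. The notation $y^\pm$ now refers to this set $S$.

\begin{theorem}\label{thm policy}
Let Assumption \ref{ass running} hold.
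\begin{enumerate}[(A)]
\item The value $W$ is finite, and $w=\Pi+W$ is the supremum of
\begin{align}\label{eq total}
\E_x\Big\{\int_0^\infty e^{-rt}\pi(X_t)dt-\sum_ie^{-r\tau_i}\kappa(x_i,y_i)\Big\}
\end{align}
over the policies with $\tau_i\to\infty$. Jumping from every $x\in S$ to $\theta(x)$ is optimal in both \eqref{eq problem} and \eqref{eq total}.
\item Under this policy the state is almost surely confined, after a finite time, to an interval $[a,b]$ with the following properties: $a\in\Su$, $\Sd\cap[a,b]=\{b\}$, $\theta(a)\leq\theta(b)$, and $S\cap(a,\theta(b)]=\emptyset$.
\item Let $K=L$. Then $S\cap(a,b)=\emptyset$, and $(a,\theta(a),\theta(b),b)$ is a band that is optimal from every point of $(a,b)$. All jumps made before the state enters $(a,b)$ have the same direction. Moreover, for every compact set there is an $n$ such that $W=\Env(\Dn_nT\vee\Up_nT)$ on that set.
\end{enumerate}
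\end{theorem}

\begin{proof}
\emph{Preliminaries.} Let $\bar\pi=\sup\pi$. The function $\bar\pi/r-\Pi$ is the resolvent of $\bar\pi-\pi\geq0$ and belongs to $\HH$. So $W$ is finite and $w\leq\bar\pi/r$. Since $w(x)\geq w(y)-\kappa(x,y)$, there is a constant $C$ with $|w(x)-w(y)|<C$ for $|x-y|\leq1$. Thus $w$ has at most linear growth.

As $\ell(\pm\infty)=\infty$, the suprema of $w(y)-\ell(y-x)$ over $y\leq x$ and over $y\geq x$ are attained, with maximisers locally bounded in $x$, and they are continuous in $x$. Hence $\Sd$ and $\Su$ are closed and $\theta$ is Borel. Moving the origin of an optimal jump towards its destination shows that $w'_+>0$ on $\Su$ and $w'_-<0$ on $\Sd$. Excessivity gives $w'_+\leq w'_-$, so the two sets are disjoint.

As in Step 2 above, $W$ is the least excessive majorant of the continuous function $(\sup_y\{W(y)+c(\cdot,y)\})^+$. So $W$ is harmonic off $S$, and there
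\[
\A w=rw-\pi .
\]
The right side tends to $+\infty$ as $|x|\to\infty$. On $[x'-1,x'+1]$ the function $w(x)-C(x-x')^2$ has an interior maximum. If that point is not in $S$, then $\A w\leq C\sup(\sigma^2+2|\mu|)$ there. Consequently $S$ meets every sufficiently remote interval of length two. Also, $w$ has no local maximum in a remote component of $\R\setminus S$. So for a remote optimal destination $y$ of $x$,
\begin{align}\label{eq gain}
w(y^-)\vee w(y^+)\geq w(y)\geq w(x)+L .
\end{align}

Suppose that $\Sd$ contained a point $b$ far to the left. By Lemma \ref{lemma cross}, optimal jumps from $(-\infty,b]$ stay in $(-\infty,b]$. Iterating \eqref{eq gain} would then make $w$ unbounded above. Hence $\Sd$ is bounded below. In the same way, the points of $S$ on a remote right half-line cannot all belong to $\Su$, so $\Sd$ is unbounded above.

Given a compact set, choose $b_0\in\Sd$ above it. The destinations of the compact set $\Sd\cap(-\infty,b_0]$ are bounded. Choose $a_0\in\Su$ below them and below the given set. By Lemma \ref{lemma cross}, the proposed policy never leaves $[a_0,b_0]$. Every optimal jump raises $w$ by at least $L$. By uniform continuity, the optimal jumps within $[a_0,b_0]$ therefore have length at least some $d_0>0$.

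\smallskip
\noindent\textbf{(A)} Since $W\in\HH$, every policy with a finite value of \eqref{eq total} satisfies
\begin{align}\label{eq verif}
w(x)\geq\E_x\Big\{\int_0^{\tau_n}e^{-rt}\pi(X_t)dt-\sum_{i\leq n}e^{-r\tau_i}\kappa(x_i,y_i)+e^{-r\tau_n}w(y_n)\Big\}.
\end{align}
For such a policy $\E_x\sum_ie^{-r\tau_i}(1+|y_i-x_i|)<\infty$. Write $y_n-x$ as the sum of the drift, the stochastic integral and the jumps. As $\mu$ and $\sigma$ are bounded, dominated convergence gives $\E_xe^{-r\tau_n}(1+|y_n|)\to0$. So $w$ dominates \eqref{eq total}.

For the proposed policy, \eqref{eq verif} holds with equality for every $n$. The state is bounded and $\kappa\geq L$, so $\E_x\sum_ie^{-r\tau_i}<\infty$. Letting $n\to\infty$ here, and in the corresponding identity for $W$, proves (A).

\smallskip
\noindent\textbf{(B)} Choose an increasing smooth $f$ with $\A f\leq-1$ on $[a_0,b_0]$. Then $f(X_t)+t$ is a supermartingale until the next upward jump, so that jump occurs in finite time. Using a decreasing $f$ as well, we see that jumps in both directions occur infinitely often.

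By Lemma \ref{lemma cross} the state never passes a point of $\Sd$ from below. Hence the origins $b_1,b_2,\dots$ of the downward jumps decrease to a limit $b\in\Sd$. Once $b_n<b+d_0$, the jump from $b_n$ lands below $b$, and all later origins equal $b$.

Put $y=\theta(b)$. The state keeps returning from $y$ to $b$, so $\Sd\cap[y,b)=\emptyset$. Lemma \ref{lemma cross} shows that $y\notin\Su$. Thus $a:=y^-<y$. By the conditional Borel--Cantelli lemma, $a$ is reached infinitely often, which forces $a\in\Su$. Lemma \ref{lemma cross} gives $\theta(a)\leq y$, and the state cannot leave $[a,b]$.

\smallskip
\noindent\textbf{(C)} Now $\Delta=0$, so Lemma \ref{lemma cross} excludes points of $\Su$ from $[\theta(b),b)$. This proves the first claim. Next let $b$ be any point of $\Sd$ and $y=\theta(b)$. As in the proof of Theorem \ref{thm main}(A), $y^+\in\Sd$, and either $y^-\in\Sd$ or the policy is a band policy on $[y^-,y^+]$. So a downward jump either lands in a band or is followed by another downward jump. Upward jumps are symmetric.

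It remains to bound $n$. For $b\in\Sd\cap[a_0,b_0]$ and $y=\theta(b)$ we have $W(b)=c(b,y)+[W]_{y^-,y^+}(y)$. By \eqref{eq D}, $\Dn_{n+1}T(b)=W(b)$ as soon as $\Dn_nT=W$ at those of the points $y^\pm$ that lie strictly below $b$. If such a point is in $\Su$, it is an endpoint of an optimal band, where $T=W$.

Each step from $b$ to such a point either moves down by at least $d_0/2$, or ends at the right endpoint of a component of $\R\setminus S$ longer than $d_0/2$. There are finitely many such components in $[a_0,b_0]$, so the number of consecutive steps is bounded. Hence $\Dn_nT=W$ on $\Sd\cap[a_0,b_0]$ for some $n$, and likewise $\Up_nT=W$ on $\Su\cap[a_0,b_0]$. The last claim follows because $W$ is harmonic off $S$.
\end{proof}

\section{Examples}\label{sec examples}

Let $X$ be a Brownian motion and $\ell(d)=p|d|$ with $p>0$. We prescribe the value and then construct the running reward.

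Take $w\in C^2(\R)$ with $w'=p$ near $-\infty$ and $w'=-p$ near $+\infty$. Put $u(x)=w(x)+px$ and $v(x)=w(x)-px$. The inequalities $w(x)\geq w(y)-\kappa(x,y)$ say that, from left to right, $u$ never falls by more than $K$ and $v$ never rises by more than $L$. Suppose that they hold, and that the set $S$ of origins at which equality occurs contains both tails. Let $\nu\geq0$ be continuous, positive exactly on the interior of $S$, and equal to $x^2$ for large $|x|$. Set $\pi=(r-\A)w-\nu$.

Then Assumption \ref{ass running} holds. The function $w-\Pi$ is the resolvent of $\nu$, belongs to $\HH$, and is harmonic off $S$. In both examples the policy of tight jumps is confined to a compact set and so attains this function. Hence $W=w-\Pi$.

We describe $w'$ in terms of three kinds of pieces. A \emph{bump} is an interval on which $w'>p$, and its area is $\int(w'-p)$. A \emph{dip} is an interval on which $w'<-p$, and its area is $\int(-p-w')$. A \emph{plateau} is an interval on which $w'=p$ or $w'=-p$.

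\begin{example}\label{ex words}
With $K=L$ there can be any number of optimal bands, with any number of transient stages between them. An \emph{up block} is a plateau at $p$ followed at once by a bump of area $K$. A \emph{down block} is a dip of area $K$ followed at once by a plateau at $-p$. Arrange finitely many blocks in any order that starts with an up block and ends with a down block, and extend the two outer plateaus to infinity. Between blocks let $|w'|<p$, with $w'=0$ on a stretch longer than $K/p$.

Between two dips $u$ rises by more than $K$, and between two bumps $v$ falls by more than $K$. So the optimal jumps are exactly those from a plateau to the far end of its own bump or dip. An up block followed by a down block gives an optimal band. If a down block follows another down block, no band is optimal from its destination. Indeed, $W$ would be harmonic on such a band (see the proof of Theorem \ref{thm connection}), while the band would have to contain the earlier plateau.
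\end{example}

\begin{example}\label{ex ladder}
For any $K>L>0$ and $n\geq1$, the interval in Theorem \ref{thm policy}(B) can contain $n+1$ separate intervals of inaction. Choose $\varepsilon>0$ with $n\varepsilon<K-L$. Start with a plateau at $p$ on a left half-line and a bump of area $L$. Then repeat $n$ times the following sequence: a dip of area $L+\varepsilon$, a plateau at $p$, and a bump of area $L$. Finish with one more dip and a plateau at $-p$ on a right half-line. Join the pieces with $|w'|<p$ where necessary, and keep the distance between consecutive dips below $\varepsilon/(2p)$.

Let $y$ be the left end of the first dip. Between two dips, $u$ rises by an amount in $(L,L+\varepsilon)$. Thus $u$ stays in $(u(y)-K,u(y))$ from $y$ up to the last dip. We choose the area of that dip so that $u$ ends at $u(y)-K$. The successive peaks of $v$ decrease.

The optimal policy therefore climbs through $n$ upward jumps and then returns to $y$ in one downward jump. Every optimal downward jump spans $n$ plateaus on which $W$ is not harmonic. So no band is optimal from any state.
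\end{example}

\section{Connection between impulse control and optimal stopping}\label{sec connection}

\subsection{Introducing the associated stopping game}

In this section we make the following additional assumption.

\begin{assumption}\label{ass game}
The coefficients $\mu$ and $\sigma$ are continuously differentiable, each boundary is natural, entrance or exit, $c_0$ is continuous, and $W$ is finite.
\end{assumption}

Divided by the scale density, $\psi'$ is positive and strictly increasing, while $-\varphi'$ is positive and strictly decreasing. Hence $\chi=\varphi'/\psi'$ is negative and strictly increasing. The boundary values listed in \cite[II.10]{BorSal02} give $\chi(\alpha+)=-\infty$ and $\chi(\beta-)=0$. For every harmonic $h$, the ratio $h'/\psi'$ is an affine function of $\chi$, and so it is monotone.

For $s<t$ define the \emph{centre} $\xi=\xi(s,t)$ and the weight $m(s,t)$ by
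\[
\chi(\xi)=\frac{\varphi(t)-\varphi(s)}{\psi(t)-\psi(s)},\qquad m(s,t)=\frac{\psi(t)-\psi(s)}{\psi'(\xi)}.
\]
The first quotient is the average of $\chi$ over $(s,t)$ with respect to $d\psi$. So $\xi(s,t)\in(s,t)$, and $\xi$ is continuous and strictly increasing in each argument. By linearity,
\begin{align}\label{eq mvt}
h(t)-h(s)=m(s,t)\,h'(\xi(s,t))\qquad\text{for every harmonic }h .
\end{align}
Define the \emph{price} of a downward jump $b\to y$ as $c(b,y)/m(y,b)$, and that of an upward jump $a\to z$ as $-c(a,z)/m(a,z)$. By \eqref{eq mvt}, a harmonic $h$ respects a downward jump exactly when $h'$ at the centre is at least the price. It respects an upward jump exactly when $h'$ at the centre is at most the price. In both cases tightness means equality.

Call a jump \emph{critical} if it is tight for some harmonic function that respects all jumps of the same direction within an open interval containing both ends of the jump. Such a function is a \emph{witness}. The obstacles are
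\begin{align}\label{eq obstacles}
\begin{aligned}
g(x)&=\sup\{\text{prices of critical downward jumps with centre }x\},\\
k(x)&=\inf\{\text{prices of critical upward jumps with centre }x\},
\end{aligned}
\end{align}
with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. They do not involve $W$, and each depends only on the diffusion and on the rewards for one direction. The critical jumps form a $\sigma$-compact set, so $g$ and $k$ are Borel.

In the proportional model with $G\in C^1$, a witness for $b\to y$ satisfies
\[
h'(y)=G'(y),\qquad h'(b)=G'(b),\qquad\int_y^b(G'-h')\,dx=K .
\]
So $g$ is traced by the centres of harmonic chords that cut off the area $K$ from the graph of $G'$. This is an analogue of Dupin's curve of flotation.

As in \cite{Mat13}, the associated diffusion and discounting are
\[
d\hat X_t=(\mu+\sigma\sigma')(\hat X_t)dt+\sigma(\hat X_t)dB_t,\qquad\Lambda_t=\int_0^t\big(r-\mu'(\hat X_s)\big)ds .
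\]
We realise $\hat X$ on the canonical space and denote its lifetime by $\zeta$. Let $\hat J_x(\tau,\rho)$ be the expectation in \eqref{eq game}, with nothing paid on $\{\tau\wedge\rho\geq\zeta\}$. A pair $(\tau^*,\rho^*)$ is a \emph{saddle point} at $x$ if
\[
\hat J_x(\tau,\rho^*)\leq\hat J_x(\tau^*,\rho^*)\leq\hat J_x(\tau^*,\rho)\qquad\text{for all }\tau,\rho .
\]
In that case the upper and lower values coincide. The expectations used below are all well defined, so it does not matter which value is assigned to the others.

\begin{lemma}\label{lemma mart}
Let $h=\lambda_1\psi+\lambda_2\varphi$, let $\tau$ be a stopping time, and put $M=\E_x\{e^{-\Lambda_\tau}h'(\hat X_\tau);\tau<\zeta\}$. Let $s\leq x\leq t$ be points of $I$, with hitting times $\tau_s$ and $\tau_t$.
\begin{enumerate}[(A)]
\item If $\tau\leq\tau_s\wedge\tau_t$, then $M=h'(x)$.
\item If $\tau\leq\tau_s$ and $\lambda_1\geq0$, then $M\leq h'(x)$.
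\item If $\tau\leq\tau_t$ and $\lambda_2\geq0$, then $M\geq h'(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating $(\A-r)h=0$ shows that $e^{-\Lambda}h'(\hat X)$ is a local martingale before $\zeta$. Apply Doob's transform with the positive function $q=\psi'-\varphi'$. Then
\[
M=q(x)\,\E^q_x\{(h'/q)(\hat X_\tau);\tau<\zeta\}.
\]
For the transformed diffusion, $\psi'/q=1/(1-\chi)$ is a scale function with range $(0,1)$. Hence this diffusion converges to $\alpha$ or $\beta$ at its lifetime. The process $(h'/q)(\hat X)$ is a bounded martingale, with limit $-\lambda_2$ at $\alpha$ and $\lambda_1$ at $\beta$. On $\{\tau\geq\zeta\}$ the diffusion converges to $\beta$ in case (B) and to $\alpha$ in case (C). In case (A) that event is null. Optional sampling proves all three claims.
\end{proof}

\subsection{The connection between impulse control and optimal stopping}

The first lemma carries information about $W$ beyond an interval on which it is harmonic.

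\begin{lemma}\label{lemma tangent}
Suppose that $W=h=\lambda_1\psi+\lambda_2\varphi$ on $[a,b]$, where $a<b$. Then $\lambda_1,\lambda_2\geq0$, and $(h-W)/\varphi$ is nonnegative and nonincreasing on $(\alpha,b]$. Moreover, $h$ respects all upward jumps within $(\alpha,b]$ and all downward jumps within $[a,\beta)$.
\end{lemma}

\begin{proof}
The function $(h-W)/\varphi$ is convex in $\psi/\varphi$ and vanishes on $[a,b]$. So it is nonnegative on $I$ and nonincreasing on $(\alpha,b]$. In particular $h\geq0$, which gives $\lambda_1,\lambda_2\geq0$. Multiplying by $\varphi$, we see that $h-W$ is nonincreasing on $(\alpha,b]$. Thus for $a'<z'\leq b$,
\[
h(a')-h(z')\geq W(a')-W(z')\geq c(a',z').
\]
For downward jumps use $(h-W)/\psi$ in the same way.
\end{proof}

This leaves out long jumps whose centres lie on one side of a band and whose destinations lie beyond the other side. The next lemma deals with them. It is the reason for using only critical jumps in \eqref{eq obstacles}.

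\begin{lemma}\label{lemma screen}
Let $\Delta=0$. Let $h$ be harmonic and respect all upward jumps within $(\alpha,b]$, and let the downward jump $b\to y$ be tight for $h$. Suppose that a critical upward jump $a'\to z'$ has $z'>b$ and centre $\xi\leq\xi(y,b)$. Then its price is at least
\[
h'(\xi)+\eta([y,b]^2)\,\frac{\psi'(\xi)}{\psi(b)} .
\]
\end{lemma}

\begin{proof}
Monotonicity of the centre gives $a'<y$. Let $h_1$ be a witness, and put $\eta_0=\eta([y,b]^2)$. Since $a'\to z'$ is tight for $h_1$ and $h_1$ respects $b\to z'$,
\[
h_1(b)-h_1(a')\geq c(b,z')-c(a',z')\geq\eta_0+c(b,y)-c(a',y).
\]
Both $h$ and $h_1$ respect $a'\to y$, and $c(b,y)=h(b)-h(y)$. It follows that $\delta=h_1-h$ satisfies
\[
\delta(b)-\delta(a')\geq\eta_0\qquad\text{and}\qquad\delta(b)-\delta(y)\geq\eta_0 .
\]
By \eqref{eq mvt}, $\delta'/\psi'\geq\eta_0/\psi(b)$ at the two points $\xi(a',b)$ and $\xi(y,b)$. The centre $\xi$ lies between them and $\delta'/\psi'$ is monotone, so the same bound holds at $\xi$. Finally, the price equals $h_1'(\xi)$.
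\end{proof}

We can now state the connection.

\begin{theorem}\label{thm connection}
Let Assumption \ref{ass game} hold, and suppose that one of the following is true.
\begin{enumerate}[(i)]
\item $\Delta=0$.
\item The reward has the form \eqref{eq proportional} with $G,H\in C^1$ and $G'<H'$, and for every harmonic $h$ each of the equations $h'=G'$ and $h'=H'$ has at most three solutions.
\end{enumerate}
Let the band $a<z\leq y<b$ be optimal from some point of $(a,b)$, and put $\xi_1=\xi(a,z)$ and $\xi_2=\xi(y,b)$. Then for every $x\in[\xi_1,\xi_2]$ the hitting times $\tau^*=\tau_{\xi_2}$ and $\rho^*=\tau_{\xi_1}$ form a saddle point of \eqref{eq game}, and
\[
W'(x)=\hat V(x).
\]
\end{theorem}

\begin{proof}
Let $h=h_{azyb}$. On $[a,b]$ the function $(W-h)/\varphi$ is nonnegative, is concave in $\psi/\varphi$, and has an interior zero. So $W=h$ on $[a,b]$, and Lemma \ref{lemma tangent} applies. In particular $h$ is a witness for both jumps of the band, whence $g(\xi_2)\geq h'(\xi_2)$ and $k(\xi_1)\leq h'(\xi_1)$. We claim that
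\begin{align}\label{eq claim}
g\leq h'\ \text{ on }[\xi_1,\beta),\qquad k\geq h'\ \text{ on }(\alpha,\xi_2].
\end{align}

Granting \eqref{eq claim}, the amount paid under $(\tau,\rho^*)$ is at most $h'(\hat X_{\tau\wedge\rho^*})$. Lemma \ref{lemma mart}(B) then gives $\hat J_x(\tau,\rho^*)\leq h'(x)$. In the same way, Lemma \ref{lemma mart}(C) gives $\hat J_x(\tau^*,\rho)\geq h'(x)$. This is the assertion.

In each of the two cases, the inequalities in \eqref{eq claim} have symmetric proofs, so we prove one of them.

\smallskip
\noindent\textbf{(i)} Consider a critical upward jump with centre $\xi\leq\xi_2$. If its destination is at most $b$, its price is at least $h'(\xi)$ by Lemma \ref{lemma tangent}. Otherwise the same conclusion follows from Lemma \ref{lemma screen}.

\smallskip
\noindent\textbf{(ii)} This argument does not use the ordering of $K$ and $L$. By Lemma \ref{lemma tangent}, $h-G$ has local extrema at $y$ and $b$, and $h-H$ has one at $a$. So $h'=G'$ at $y$ and $b$, and $h'(a)=H'(a)>G'(a)$.

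Let $b'\to y'$ be a critical downward jump with centre $\xi\geq\xi_1$ and witness $h_1$. We must show that $h_1'(\xi)\leq h'(\xi)$. By Lemma \ref{lemma tangent} we may assume that $y'<a$, so that $y'<a<\xi<b'$.

The function $h_1-G$ has a local maximum at $y'$, a local minimum at $b'$, and at most three stationary points. Its derivative is therefore negative just inside both ends of $(y',b')$, and cannot become positive in between. Hence
\[
h_1'(y')=G'(y'),\qquad h_1'(a)\leq G'(a)<h'(a).
\]

If $h'(y')\leq G'(y')$, the monotone function $(h'-h_1')/\psi'$ is nonpositive at $y'$ and positive at $a$. It is then positive at $\xi$, as required.

If $h'(y')>G'(y')$, then $h'\geq G'$ on $[y',a]$, since otherwise $h'=G'$ would have two solutions besides $y$ and $b$. Using Lemma \ref{lemma tangent} for the jump $b'\to a$, we get
\[
(h-G)(y')\leq(h-G)(a)\leq(h-G)(b')+K .
\]
So $h$ respects $b'\to y'$, which again gives $h_1'(\xi)\leq h'(\xi)$.
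\end{proof}

The condition on solutions in (ii) holds in the classical single-peaked case, where $G,H\in C^3$ and each of $(\A-r)G$ and $(\A-r)H$ is first strictly increasing and then strictly decreasing. To see this, let $\lambda$ be the derivative of $G'/\psi'$ with respect to $\chi$. Differentiation gives
\[
((\A-r)G)'=r(\varphi-\chi\psi)\lambda' .
\]
So $\lambda$ takes each value at most twice, and Rolle's theorem applies. The same argument works for $H$.

\begin{corollary}\label{cor long run}
Let Assumption \ref{ass running} hold with $K=L$ and $\mu,\sigma\in C^1$. From every initial state, the optimal process of Theorem \ref{thm policy} almost surely ends in a band whose centres $\xi_1<\xi_2$ give a saddle point of \eqref{eq game} on $[\xi_1,\xi_2]$. On the whole band, $W$ is the harmonic function that equals
\[
\frac1r\Big(\frac12\sigma^2\hat V'+\mu\hat V\Big)\qquad\text{on }(\xi_1,\xi_2).
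\]
\end{corollary}

\begin{proof}
The boundaries are unattainable, so Assumption \ref{ass game} holds. Combine Theorems \ref{thm policy} and \ref{thm connection} with the equation $rW=\A W$.
\end{proof}

For $\Delta>0$ outside case (ii) we do not claim the connection with the obstacles \eqref{eq obstacles}. A weaker statement does hold for every optimal band. Fix $x_0\in[z,y]$, and use in \eqref{eq obstacles} only the downward jumps within $[x_0,\beta)$ and the upward jumps within $(\alpha,x_0]$. Then \eqref{eq claim} follows from Lemma \ref{lemma tangent} alone, and the rest of the proof is unchanged.

\subsection{When the connection fails}

Call $y$ a \emph{return point} if it lies in a component of $I\setminus S$ and is an optimal destination from an endpoint of that component. The next theorem shows that the restriction to optimal bands cannot be removed.

\begin{theorem}\label{thm converse}
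Let Assumption \ref{ass running} hold with $K=L$ and $\mu,\sigma\in C^1$, and let $y$ be a return point. Then the upper and lower values of \eqref{eq game} at $y$ both equal $W'(y)$ if and only if some band is optimal from $y$.

If no band is optimal from $y$, then near $y$ the lower value is strictly greater than $W'$ when the jump to $y$ is downward, and the upper value is strictly less than $W'$ when it is upward.
\end{theorem}

\begin{proof}
By symmetry we may assume that $y$ lies in a component $(s,b)$ of $\R\setminus S$ and that $b\to y$ is optimal. Let $h$ be the harmonic function that equals $W$ on $[s,b]$, and put $\xi_2=\xi(y,b)$.

Suppose first that a band is optimal from $y$, and let $a\to z$ be its upward jump. Then $W=h$ on that band, and $z\leq y$ by Lemma \ref{lemma cross}. So $(a,z,y,b)$ is also a band with payoff $h$. Theorem \ref{thm connection} applies to it, and $y$ lies between its centres.

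Suppose now that no band is optimal from $y$. We give the maximiser a stopping time that guarantees more than $h'$.

\emph{Step 1: no upward jump within $(-\infty,b]$ is tight for $h$.} Suppose that $a\to z$ is such a jump. If $z>y$, then $h$ respects $a\to y$ and $b\to z$, by Lemma \ref{lemma tangent} and because $h=W$ on $[y,b]$. This contradicts Lemma \ref{lemma cross}. If $z\leq y$, the band $(a,z,y,b)$ has payoff $h$ and is optimal from $y$, contrary to our assumption.

\emph{Step 2: a better stopping point on the left.} The optimal process started at $y$ stays in $(-\infty,b]$. By Theorem \ref{thm policy}, some component $(a_1,b_1)$ of $\R\setminus S$ with $b_1\leq b$ carries an optimal band. Let $h_1$ be its payoff. Step 1 gives $h_1\neq h$, so $b_1\leq s$.

On $(a_1,b_1)$ the function $h-h_1=h-W$ is harmonic, nonnegative and not identically zero. It is therefore positive, and by Lemma \ref{lemma tangent} its derivative is negative. Let $\xi_0<s$ be the centre of the downward jump of this band. Lemma \ref{lemma tangent} shows that this jump and $b\to y$ are critical. Hence
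\begin{align}\label{eq ends}
g(\xi_0)\geq h_1'(\xi_0)>h'(\xi_0),\qquad g(\xi_2)\geq h'(\xi_2).
\end{align}

\emph{Step 3: $k-h'$ is bounded away from zero on $J=[\xi_0,\xi_2]$.} Consider critical upward jumps $a\to z$ with centre in $J$. For those with $z>b$, Lemma \ref{lemma screen} gives a uniform positive bound, because $\eta([y,b]^2)>0$.

For those with $z\leq b$, recall that $-\infty$ is unattainable, so that $\varphi(-\infty)=\infty$. Thus $\xi(a,b)\to-\infty$ as $a\to-\infty$, and the origins $a$ are bounded below by some $a_*$. On the compact set $a_*\leq a\leq z\leq b$, the function $h(a)-h(z)-c(a,z)$ is continuous. It is positive by Lemma \ref{lemma tangent}, Step 1 and $L>0$. The price exceeds $h'(\xi(a,z))$ by this function divided by the bounded weight $m(a,z)$. This proves the claim.

\emph{Step 4: conclusion.} The harmonic function $j=\chi(\xi_2)\psi-\varphi$ has $j'(\xi_2)=0$ and $j'>0$ to the left of $\xi_2$. By \eqref{eq ends} and Step 3, for small $\varepsilon>0$ the function $h'+\varepsilon j'$ is at most $k$ on $J$ and at most $g$ at both ends of $J$. Let $\tau=\tau_{\xi_0}\wedge\tau_{\xi_2}$. By Lemma \ref{lemma mart}(A),
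\[
\inf_\rho\hat J_x(\tau,\rho)\geq h'(x)+\varepsilon j'(x)>W'(x),\qquad x\in(s,\xi_2).
\]
This interval contains $y$.
\end{proof}

\subsection{Examples}

In Example \ref{ex words} every optimal destination is a return point. By Theorems \ref{thm connection} and \ref{thm converse}, a single game can thus reproduce $W'$ on any number of disjoint intervals and fail to do so between them. Our last example gives the obstacles in closed form.

\begin{example}
Let $X$ be a standard Brownian motion, $r=\frac12$, $\pi(x)=-x^2/4$ and $\ell(d)=p|d|$, and let $K\geq L>0$. This is a classical cash management problem, in which a band is known to be optimal \cite{DaiYao13}. Here $\psi(x)=e^x$, $\varphi(x)=e^{-x}$ and $\Pi(x)=-x^2/2-1$. The reward has the form \eqref{eq proportional} with $G'(x)=x-p$ and $H'(x)=x+p$, and case (ii) of Theorem \ref{thm connection} applies. The process $\hat X$ is again a Brownian motion, discounted at rate $\frac12$.

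The jump $\xi+t\to\xi-t$ has centre $\xi$ and weight $2\sinh t$. A witness must satisfy $h'=G'$ at both ends, so
\[
h'(\xi+s)=(\xi-p)\frac{\cosh s}{\cosh t}+t\,\frac{\sinh s}{\sinh t}.
\]
The jump is tight for this $h$ exactly when
\begin{align}\label{eq t}
(\xi-p)(t-\tanh t)=K/2 .
\end{align}
For $\xi>p$ this determines a unique $t=t(\xi)>0$. The jump is then critical exactly when $G'-h'$ changes sign from negative to positive at $\xi-t$. By \eqref{eq t}, this condition reduces to $t\coth t<1+\sqrt{K/2}$. Hence
\[
g(\xi)=\begin{cases}\dfrac{\xi-p}{\cosh t(\xi)},&\text{if }\xi>p\text{ and }t(\xi)\coth t(\xi)<1+\sqrt{K/2},\\[2mm]
-\infty,&\text{otherwise.}\end{cases}
\]
The other obstacle is $k(\xi)=-g(-\xi)$, computed with $L$ in place of $K$. Between the midpoints of the two jumps of the optimal band, the marginal value is
\[
w'(x)=-x+\hat V(x).
\]
For fixed $\xi>p$ and $K\to0$, the half-length $t(\xi)$ is of order $K^{1/3}$, and $g(\xi)$ tends to the marginal reward $\xi-p$ of the corresponding singular control problem.
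\end{example}

\end{document}
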